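# Hidden Concavity of Lower-$C^1$ Robust Constraints: The Least Number of Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the robust constraints that can be rewritten with smooth data, a convex uncertainty set and concave dependence on $p$ uncertain parameters are characterized. A function on an open subset of $\mathbb R^n$ is the maximum of such a family, with a jointly continuous gradient in the decision variable, if and only if two conditions hold: it is lower-$C^1$, and the graph of its tangential subdifferential admits a continuous map into $\mathbb R^p$ that is an isometry on each subdifferential. In particular, $n$ parameters suffice for every lower-$C^1$ max function. Further, consider data with continuous gradients, $q$ uncertain parameters and at most $s\ge2$ worst-case scenarios at each point. The largest number of parameters needed for such data is shown to be of order $qs$, independently of $n$, and is computed exactly in several cases. Finally, the results are applied to robust optimality conditions.

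**Keywords** Robust optimization · Hidden concavity · Max function · Tangential subdifferential · Lower-$C^1$ function

**Mathematics Subject Classification** 90C17 · 90C26 · 49J52

## 1 Introduction

A constraint $g(x,v)\le0$ whose parameter $v$ is only known to lie in a compact set $V$ is treated, in the robust approach, through the max function
$$\psi(x)=\max_{v\in V}g(x,v).$$
Much of the theory assumes that $V$ is convex and that $g(x,\cdot)$ is concave. These assumptions underlie robust duality [2], the derivation of explicit robust counterparts [3], and optimality conditions with one scenario per constraint [9,11]. They also remove the convex hull from optimality conditions for minimax problems [8].

Lee and Son [11] showed by examples that their optimality theorem fails without these assumptions. Mashkoorzadeh, Movahedian and Nobakhtian [12] proposed to drop both, using tangential subdifferentials and several scenarios per constraint. However, the feasible set, the solutions and the constraint qualifications in [12] depend only on the max functions, and many different pairs $(g,V)$ have the same max function. This leads to the following question.

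*Which nonconcave robust constraints are concave ones in another parametrization, and how many uncertain parameters does that parametrization need?*

The new scenario functions must be smooth, since otherwise $\psi$ itself could serve as the only scenario. A *concave form of $\psi$ with $p$ parameters* is therefore a representation $\psi(x)=\max_{w\in W}G(x,w)$ in which $W\subseteq\mathbb R^p$ is compact and convex, $G$ and $\nabla_xG$ are continuous, and $G(x,\cdot)$ is concave.

Without concavity and without a restriction on the dimension, the answer is classical. The local maxima-of-smooth-families representation defines the lower-$C^1$ functions, which were characterized by Spingarn [18]; see also [6,7]. Replacing scenarios by probability measures makes the dependence affine, but in general requires infinitely many parameters. For $C^2$ data, Rockafellar [16] proved that $\psi$ is locally a convex function minus a quadratic. By conjugacy, this gives a local concave form with $n+1$ parameters. That argument does not apply to $C^1$ data and does not identify the least number of parameters. In another direction, Komiya [10] realized convex-valued upper semicontinuous maps as solution maps of continuous quasiconcave problems, without prescribing derivatives.

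The main result of this paper, Theorem 3, answers the question for every $p$:

> A function $\psi$ on an open subset of $\mathbb R^n$ has a concave form with $p$ parameters if and only if it is lower-$C^1$ and there is a continuous map $e:\operatorname{gph}\partial_T\psi\to\mathbb R^p$ whose restriction to each $\partial_T\psi(x)$ is an isometry.

Thus, for lower-$C^1$ functions, the only obstruction is whether the subdifferentials can be moved rigidly and continuously into $\mathbb R^p$. It follows that $n$ parameters always suffice for these functions.

The criterion also gives information for $C^\infty$ data. The least number of parameters is a global invariant, which may exceed the dimension of every subdifferential. Suppose that the data have continuous gradients, $V\subseteq\mathbb R^q$, and there are at most $s\ge2$ worst-case scenarios at each point. Then $s(q+1)-1$ parameters suffice in every dimension $n$, and polynomial data on suitable open sets need at least $s-1+\lfloor s/2\rfloor(q-1)$.

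These results concern representation. The construction uses $\psi$, so it does not make a hard inner maximization easier, and the forms obtained are only claimed to be $C^1$.

Section 2 collects the definitions. In Sect. 3, we give conditions on tangentially convex data under which the max function is lower-$C^1$, and show that the pointwise assumptions of [12] do not suffice for Danskin's formula. The characterization is proved in Sect. 4, and the least number of parameters is studied in Sect. 5. An application to optimality conditions is given in Sect. 6.

## 2 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is a nonempty open set and $p,q\ge1$ are integers. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbb B$ for the closed unit ball. A *modulus* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. All partitions of unity are smooth and locally finite.

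**Definition 1** ([14]) A function $f:\Omega\to\mathbb R$ is *tangentially convex* at $x$ if the directional derivative $f'(x;d)$ exists and is finite for every $d$, and is convex in $d$. Its *tangential subdifferential* is
$$\partial_Tf(x):=\{\xi\in\mathbb R^n\mid\langle\xi,d\rangle\le f'(x;d),\ \forall d\in\mathbb R^n\}.$$

This set is nonempty, compact and convex, and its support function is $f'(x;\cdot)$.

**Definition 2** A locally Lipschitz function $f:\Omega\to\mathbb R$ is *lower-$C^1$* if it is tangentially convex everywhere and, for each closed ball $B\subseteq\Omega$, there is a modulus $\omega$ such that
$$f(y)\ge f(x)+f'(x;y-x)-\|y-x\|\,\omega(\|y-x\|),\qquad\forall x,y\in B.\tag{1}$$

This is a known equivalent form of the usual definition [6,18], and it is the only form used below.

A multifunction $W:\Omega\rightrightarrows\mathbb R^p$ is a *cusco* if it has nonempty convex values, is locally bounded, and has a closed graph in $\Omega\times\mathbb R^p$. We shall use the following elementary facts.

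- If $W$ is a cusco and $\tau>0$, then $W(x)\subseteq W(y)+\tau\mathbb B$ for $x$ near $y$.
- If $h$ is continuous on the graph of a cusco $W$, then $x\mapsto\max_{w\in W(x)}h(x,w)$ is upper semicontinuous (u.s.c.).
- Every locally bounded function on $\Omega$ has a continuous majorant.

## 3 Max function

Let $V\subseteq\mathbb R^q$ be nonempty and compact, and let $g:\Omega\times V\to\mathbb R$. Put
$$\psi(x):=\max_{v\in V}g(x,v),\qquad V(x):=\{v\in V\mid g(x,v)=\psi(x)\}.$$
The elements of $V(x)$ are the *worst-case scenarios* at $x$. We consider the following assumptions, of which the first three are taken from [12].

$(A_1)$ $g$ is u.s.c. on $\Omega\times V$.

$(A_2)$ $g(\cdot,v)$ is locally Lipschitz, uniformly in $v\in V$.

$(A_3)$ Each $g(\cdot,v)$ is tangentially convex at every point.

$(A_4^*)$ On each closed ball in $\Omega$, the functions $g(\cdot,v)$ satisfy (1) with a common modulus.

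Assumption $(A_4^*)$ holds if $g$ is convex in $x$, or if $\nabla_xg$ exists and is continuous on $\Omega\times V$. It is preserved under sums.

The next result is a standard type of Danskin theorem. We include its short proof.

**Proposition 1** *Under $(A_1)$–$(A_3)$ and $(A_4^*)$, the function $\psi$ is lower-$C^1$, the multifunction $\partial_T\psi$ is a cusco, and*
$$\partial_T\psi(x)=\operatorname{co}\bigcup_{v\in V(x)}\partial_T^xg(x,v).\tag{2}$$

*Proof* By $(A_2)$, $\psi$ is locally Lipschitz. Let $Y$ be the set of triples $(x,v,\xi)$ with $v\in V(x)$ and $\xi\in\partial_T^xg(x,v)$. For $x$ in the interior of a closed ball $B\subseteq\Omega$, membership in $Y$ is equivalent to
$$g(y,v)\ge\psi(x)+\langle\xi,y-x\rangle-\|y-x\|\,\omega(\|y-x\|),\qquad\forall y\in B.\tag{3}$$
Thus $Y$ is closed in $\Omega\times V\times\mathbb R^n$ by $(A_1)$, and its $\xi$-component is locally bounded by $(A_2)$.

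Take $t_k\downarrow0$ and $(x+t_kd,v_k,\xi_k)\in Y$. Applying (3) to these triples with $y=x$ gives
$$\psi(x+t_kd)-\psi(x)\le t_k\langle\xi_k,d\rangle+o(t_k).$$
Every cluster point $(v,\xi)$ of $(v_k,\xi_k)$ satisfies $(x,v,\xi)\in Y$. Hence the upper Dini derivative of $\psi$ at $x$ in the direction $d$ is at most
$$\max\{\langle\xi,d\rangle\mid(x,v,\xi)\in Y\}.$$
By (3), the lower Dini derivative is at least this number. This proves tangential convexity and (2), since the union in (2) is compact.

Inequality (1) for $\psi$ now follows from $(A_4^*)$. Passing to the limit in (1) shows that $\partial_T\psi$ has a closed graph. It is locally bounded because $\psi$ is locally Lipschitz. □

Taking $V$ to be a singleton shows that $\partial_Tf$ is a cusco for every lower-$C^1$ function $f$.

In [12, Theorems 1 and 2], Danskin's formula and (2) are stated with $(A_4^*)$ replaced by the upper semicontinuity of $v\mapsto g_x'(x,v;d)$. The next example shows that this is not enough.

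**Example 1** Let $V=[0,1]$ and
$$g(x,v):=\frac{2vx^2}{v^2+x^2},\qquad g(0,0):=0.$$
Then $g$ is continuous and each $g(\cdot,v)$ is smooth. Its derivative is $4v^3x/(v^2+x^2)^2$, with value $0$ at the origin. This derivative is bounded by $2$ and is continuous in $v$ for each fixed $x$, so all the assumptions of [12] hold.

However, $\psi(x)=|x|$ on $[-1,1]$. At $x=0$, the left side of (2) is $[-1,1]$ and the right side is $\{0\}$.

## 4 Concave forms

**Definition 3** A *concave form of $\psi:\Omega\to\mathbb R$ with $p$ parameters* consists of a nonempty compact convex set $W\subseteq\mathbb R^p$ and a function $G:\Omega\times W\to\mathbb R$ such that $G$ and $\nabla_xG$ are continuous, each $G(x,\cdot)$ is concave, and
$$\psi(x)=\max_{w\in W}G(x,w),\qquad\forall x\in\Omega.$$

We first isolate the first-order information carried by such a form.

**Definition 4** Let $\psi$ be lower-$C^1$. A *model of $\psi$ in $\mathbb R^p$* consists of a cusco $W:\Omega\rightrightarrows\mathbb R^p$ and a continuous map $a:\operatorname{gph}W\to\mathbb R^n$ such that, for each $x$, the map $a(x,\cdot)$ is affine on $W(x)$ and has image $\partial_T\psi(x)$.

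**Proposition 2** *If $\psi$ has a concave form with $p$ parameters, then $\psi$ is lower-$C^1$. Moreover, the sets $W(x)$ of maximizers and the map $a=\nabla_xG$ form a model of $\psi$ in $\mathbb R^p$.*

*Proof* Proposition 1 applies to $G$. The sets of maximizers form a cusco by continuity and concavity.

Let $w_0,w_1\in W(x)$, $t\in[0,1]$ and $w_t=(1-t)w_0+tw_1$. The function
$$y\mapsto G(y,w_t)-(1-t)G(y,w_0)-tG(y,w_1)$$
is nonnegative and vanishes at $x$. Its gradient at $x$ is therefore zero, so $a(x,\cdot)$ is affine on $W(x)$. Its image is then convex, and equals $\partial_T\psi(x)$ by (2). □

The next theorem is the converse. It shows that the value function, the solution map and the gradients at the solutions can be prescribed simultaneously. The smoothing step uses a regularized minimum, a gluing device in the spirit of Richberg [15]; see also [1] for convex functions.

**Theorem 1** *Let $\psi$ be lower-$C^1$ on $\Omega$, and let $(W,a)$ be a model of $\psi$ whose values $W(x)$ lie in a bounded open convex set $D\subseteq\mathbb R^p$. Then there is $G\in C^1(\Omega\times D)$ such that:*

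(i) *$G(x,\cdot)$ is concave for each $x$;*

(ii) *$G(x,w)\le\psi(x)$, with equality if and only if $w\in W(x)$;*

(iii) *$\nabla_xG=a$ on $\operatorname{gph}W$.*

*Proof* It suffices to construct $G$ on $\operatorname{int}B\times D$ for an arbitrary closed ball $B\subseteq\Omega$. Indeed, let $G_i$ be such local solutions and let $\{\chi_i\}$ be a subordinate partition of unity on $\Omega$. Then $\sum_i\chi_i(x)G_i(x,w)$ satisfies (i) and (ii). It satisfies (iii) because $G_i=\psi$ on the graph of $W$ and $\sum_i\nabla\chi_i=0$.

Fix $B$ and a modulus $\omega$ as in (1). Consider the compact sets
$$Z:=\operatorname{gph}W\cap(B\times\mathbb R^p),\qquad C:=B\times\operatorname{cl}D.$$

*Step 1: concave functions that touch $\psi$ exactly on $Z$.* Define
$$\theta(d):=\|d\|^2+\int_0^{2\|d\|}\omega(t)\,dt.$$
Then $\theta$ is $C^1$, $\nabla\theta(0)=0$, and $\theta(d)\ge\|d\|^2+\|d\|\omega(\|d\|)$.

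For a probability measure $\mu$ on $Z$, write $\bar u(\mu):=\int u\,d\mu(x,u)$. For $(y,w)\in\mathbb R^n\times\mathbb R^p$ and $c\in[1,2]$, put
$$\Pi(y,w,\mu):=\int\theta(y-x)\,d\mu(x,u)+\|w-\bar u(\mu)\|^2,$$
$$h_c(y,w,\mu):=\int\big[\psi(x)+\langle a(x,u),y-x\rangle\big]\,d\mu(x,u)-c\,\Pi(y,w,\mu),$$
$$H_c(y,w):=\max_\mu h_c(y,w,\mu).$$
The probability measures on $Z$ form a compact metrizable set in the weak topology. Both $h_c$ and its gradient in $(y,w)$ are continuous in all variables, including $c$. Hence the maximum is attained and $H_c$ is locally Lipschitz. Since $h_c$ is jointly concave in $(w,\mu)$, the function $H_c(y,\cdot)$ is concave.

For $y\in B$, inequality (1) gives
$$h_c(y,w,\mu)\le\psi(y)-\int\|y-x\|^2\,d\mu-\|w-\bar u(\mu)\|^2.\tag{4}$$
Moreover, $\Pi(y,w,\mu)=0$ exactly when $\mu$ is carried by $\{y\}\times W(y)$ and $\bar u(\mu)=w$. Such a measure exists if and only if $(y,w)\in Z$. For such a measure, the affinity of $a(y,\cdot)$ yields
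$$h_c(y,w,\mu)=\psi(y),\qquad\nabla_{(y,w)}h_c(y,w,\mu)=(a(y,w),0).\tag{5}$$
It follows that
$$H_c=\psi\ \text{ on }Z,\qquad H_c<H_{c'}<\psi\ \text{ on }C\setminus Z\quad(1\le c'<c\le2).\tag{6}$$

We claim that, if $z_k\to z\in Z$, $c_k\in[1,2]$, and $H_{c_k}$ is differentiable at $z_k$, then
$$\nabla H_{c_k}(z_k)\to(a(z),0).\tag{7}$$
Indeed, this gradient equals $\nabla h_{c_k}(z_k,\mu_k)$ for any maximizing measure $\mu_k$. If $(c,\mu)$ is a cluster point of $(c_k,\mu_k)$, then $\mu$ maximizes $h_c(z,\cdot)$. By (4) and (6), $\Pi(z,\mu)=0$. Now (5) proves the claim.

*Step 2: smoothing.* Write $H^k:=H_{1+1/k}$ and
$$C_k:=\{z\in C\mid\operatorname{dist}(z,Z)\ge1/k\}.$$
By (6) and compactness, there is $\varepsilon_k\in(0,1/k)$ such that
$$H^k+4\varepsilon_k\le H^{k+1}\quad\text{on }C_k.$$
Convolve $H^k$ with a nonnegative mollifier of sufficiently small radius, at most $1/k$, and add $3\varepsilon_k/2$. This gives a smooth function $A_k$, concave in $w$, with
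$$H^k+\varepsilon_k\le A_k\le H^k+2\varepsilon_k\quad\text{on }C.\tag{8}$$

Let $T_1,T_2,\dots$ be independent random variables with a common $C^\infty$ density supported in $[0,1]$. Define
$$G(z):=\mathbb E\,\inf_{k\ge1}\big(A_k(z)+\varepsilon_kT_k\big),\qquad z\in C.$$
This function is finite and concave in $w$. By (6) and (8), it equals $\psi$ on $Z$.

On $C_j$, for every $k>j$ we have
$$A_j+\varepsilon_jT_j\le H^j+3\varepsilon_j<H^{j+1}\le A_k.$$
Hence $G<\psi$ on $C_j$, and only the indices $1,\dots,j$ enter the infimum there. The function
$$(t_1,\dots,t_j)\mapsto\mathbb E\min_{k\le j}(t_k+\varepsilon_kT_k)$$
is a convolution with a smooth compactly supported kernel. Thus $G$ is $C^\infty$ on $(\operatorname{int}B\times D)\setminus Z$.

Finally, fix $z_0\in Z\cap(\operatorname{int}B\times D)$ and $\eta>0$, and put $\ell(y,w):=\langle a(z_0),y\rangle$. By (7) and Rademacher's theorem, there is $r>0$ such that every $H^k-\ell$ is $\eta$-Lipschitz on $z_0+2r\mathbb B$. Therefore $A_k-\ell$ is $\eta$-Lipschitz on $z_0+r\mathbb B$ for $k>1/r$.

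Choose $l>1/r$ with $3\varepsilon_l<\varepsilon_k$ for all $k\le1/r$. By (8), for these finitely many $k$ we have $A_l+\varepsilon_l<A_k$ at $z_0$, and hence near $z_0$. These indices can thus be omitted from the infimum near $z_0$.

Infima and expectations preserve Lipschitz bounds, so $G-\ell$ is $\eta$-Lipschitz near $z_0$. Since $\eta$ was arbitrary, $G$ is strictly differentiable at $z_0$, with gradient $(a(z_0),0)$. Thus $G$ is strictly differentiable throughout $\operatorname{int}B\times D$, and so it is $C^1$ there. □

A model may contain redundant directions, along which $a(x,\cdot)$ is constant. These directions need not vary continuously with $x$. We now remove them without increasing $p$.

Fix a model $(W,a)$ in $\mathbb R^p$. A *frame* is a map
$$f(x,w)=M(x)w+b(x)$$
on $\operatorname{gph}W$, where $M$ and $b$ are continuous and each $M(x)$ is an invertible $p\times p$ matrix. The frame has *distortion at most $\delta$* if
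$$\Big|\,\|M(x)(w-w')\|-\|a(x,w)-a(x,w')\|\,\Big|\le\delta$$
for all $x\in\Omega$ and $w,w'\in W(x)$. The next two lemmas use only that $W$ is a cusco and that $a$ is continuous and affine on each $W(x)$.

**Lemma 1** *For every $\delta>0$, there is a frame of distortion at most $\delta$.*

*Proof* For $y\in\Omega$, let $F_y$ be the linear part of an affine extension of $a(y,\cdot)$ to $\mathbb R^p$. By upper semicontinuity, for $x$ near $y$ we have
$$\|F_y(w-w')-a(x,w)+a(x,w')\|\le\delta/2,\qquad\forall w,w'\in W(x).$$
A partition of unity gives a continuous matrix function $F(x)$ that satisfies this inequality, in place of $F_y$, at every $x$.

Choose a continuous function $\tau>0$ with $\tau(x)\operatorname{diam}W(x)\le\delta/2$, and put
$$M:=(F^{\mathsf T}F+\tau^2I)^{1/2}.$$
Then $M$ is continuous and invertible, and $\|Fu\|\le\|Mu\|\le\|Fu\|+\tau\|u\|$ for all $u$. Hence $M(x)w$ is the required frame. □

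The second lemma aligns two frames by a continuous family of rigid motions. It uses the solution of the orthogonal Procrustes problem [17]: for an invertible matrix $T$, the function $O\mapsto\operatorname{tr}(O^{\mathsf T}T)$ is maximized over the orthogonal group at $O=T(T^{\mathsf T}T)^{-1/2}$.

**Lemma 2** *Suppose that $\operatorname{diam}a(x,W(x))\le1$ for all $x$. For every $\varepsilon>0$, there is $\delta>0$ with the following property. If $f,f'$ are frames of distortion at most $\delta$, then there are continuous functions $O$ and $b$ on $\Omega$, with each $O(x)$ orthogonal, such that*
$$\|O(x)f'(x,w)+b(x)-f(x,w)\|\le\varepsilon\quad\text{on }\operatorname{gph}W.$$

*Proof* Put $\eta:=\varepsilon/(p+3)$, and let $M,M'$ be the matrices of the two frames. For a $p\times p$ matrix $N$, define
$$\Delta(x):=W(x)-W(x),\qquad|N|_x:=\max_{u\in\Delta(x)}\|Nu\|.$$
The function $(x,N)\mapsto|N|_x$ is u.s.c.

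For each $x$, choose in $\Delta(x)$ a basis of its linear span having maximal volume. Let $U_x$ be the $p\times p$ matrix with these columns, completed by zero columns. By Cramer's rule, every element of $\Delta(x)$ is a combination of the columns with coefficients in $[-1,1]$. Hence
$$|N|_x\le\sqrt p\,\|NU_x\|_F,\qquad\|NU_x\|_F\le\sqrt p\,|N|_x.\tag{9}$$

*Step 1: alignment at one point.* Assume $\delta\le1$ and fix $y\in\Omega$. For $u\in\Delta(y)$, the numbers $\|M(y)u\|$ and $\|M'(y)u\|$ are at most $2$ and differ by at most $2\delta$. Their squares thus differ by at most $8\delta$.

The set $\Delta(y)$ is symmetric and convex, so it contains $(u\pm u')/2$ whenever it contains $u$ and $u'$. By polarization, the Gram matrices of $M(y)U_y$ and $M'(y)U_y$ differ entrywise by at most $16\delta$.

Two square matrices with equal Gram matrices differ by a left orthogonal factor. By compactness and (9), if $\delta$ is small enough in terms of $p$ and $\eta$ only, there is an orthogonal matrix $O_y$ with
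$$|O_yM'(y)-M(y)|_y<\eta.$$

*Step 2: continuous alignment.* For each $y$, choose $r_y>0$ such that $y+2r_y\mathbb B\subseteq\Omega$ and, for all $x,x'$ in this ball and all orthogonal $O$,
$$|O_yM'(x)-M(x)|_{x'}<\eta,\tag{10}$$
$$|OM'(x)-M(x)|_x\le|OM'(x)-M(x)|_y+\eta.\tag{11}$$
Here (10) follows from upper semicontinuity. Inequality (11) holds because $M,M'$ are locally bounded and $\Delta$ is a cusco.

Let $\{\beta_i\}$ be a partition of unity with $\operatorname{supp}\beta_i\subseteq y_i+r_{y_i}\mathbb B$. Put
$$\sigma(x):=\frac{\eta^2}{(\|M(x)\|_F+\|M'(x)\|_F)^2},$$
and, for orthogonal $O$, define
$$\Phi_x(O):=\sum_i\beta_i(x)\|(OM'(x)-M(x))U_{y_i}\|_F^2+\sigma(x)\|OM'(x)-M(x)\|_F^2.$$

Fix $x$. Among the indices with $\beta_i(x)>0$, choose $j$ with the largest radius $r_{y_j}$. Then $x$ and all the corresponding points $y_i$ lie in $y_j+2r_{y_j}\mathbb B$. By (9) and (10),
$$\min_O\Phi_x(O)\le\Phi_x(O_{y_j})\le(p+1)\eta^2.\tag{12}$$

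Up to a term independent of $O$, we have $\Phi_x(O)=-2\operatorname{tr}(O^{\mathsf T}T(x))$, where
$$T(x):=M(x)\Big(\sum_i\beta_i(x)U_{y_i}U_{y_i}^{\mathsf T}+\sigma(x)I\Big)M'(x)^{\mathsf T}.$$
This matrix is invertible and continuous in $x$. Therefore
$$O(x):=T(x)\big(T(x)^{\mathsf T}T(x)\big)^{-1/2}$$
is a continuous minimizer of $\Phi_x$.

Write $N:=O(x)M'(x)-M(x)$. By (12), some index $i$ with $\beta_i(x)>0$ satisfies $\|NU_{y_i}\|_F\le\sqrt{p+1}\,\eta$. Then (9) and (11) give
$$|N|_x\le\sqrt{p(p+1)}\,\eta+\eta\le(p+2)\eta.$$

*Step 3: translations.* The continuous map $h:=Of'-f$ has oscillation at most $(p+2)\eta$ on each $\{x\}\times W(x)$. For $y\in\Omega$, fix $w_y\in W(y)$. Then
$$\|h(x,w)-h(y,w_y)\|\le(p+3)\eta=\varepsilon$$
for all $x$ near $y$ and all $w\in W(x)$. Combining the constants $-h(y,w_y)$ by a partition of unity gives the required function $b$. □

**Theorem 2** *If a lower-$C^1$ function $\psi$ has a model in $\mathbb R^p$, then there is a continuous map $e:\operatorname{gph}\partial_T\psi\to\mathbb R^p$ such that*
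$$\|e(x,\xi)-e(x,\xi')\|=\|\xi-\xi'\|,\qquad\forall x\in\Omega,\ \forall\xi,\xi'\in\partial_T\psi(x).\tag{13}$$

*Proof* Let $(W,a)$ be the model. Choose a continuous function $\kappa>0$ with $\kappa(x)\operatorname{diam}\partial_T\psi(x)\le1$. We apply the lemmas to $\kappa a$.

Take $\delta_j\downarrow0$ such that $\delta_j$ is admissible in Lemma 2 for $\varepsilon=2^{-j}$. By Lemma 1, there are frames $f_j$ of distortion at most $\delta_j$. Composing a frame with a continuous family of rigid motions gives a frame with the same distortion. Hence, by Lemma 2 and induction, we may assume that
$$\|f_{j+1}-f_j\|\le2^{-j}\quad\text{on }\operatorname{gph}W.$$
The map $f:=\kappa^{-1}\lim_jf_j$ is continuous and satisfies
$$\|f(x,w)-f(x,w')\|=\|a(x,w)-a(x,w')\|,\qquad\forall w,w'\in W(x).$$
Thus $e(x,a(x,w)):=f(x,w)$ is well defined and satisfies (13).

To prove continuity, let $(x_k,\xi_k)\to(x,\xi)$ in $\operatorname{gph}\partial_T\psi$, and choose $w_k\in W(x_k)$ with $a(x_k,w_k)=\xi_k$. The sequence $w_k$ is bounded. Each of its cluster points $w$ lies in $W(x)$ and satisfies $a(x,w)=\xi$. Hence $e(x_k,\xi_k)\to e(x,\xi)$. □

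We can now state the main result.

**Theorem 3** *For a function $\psi:\Omega\to\mathbb R$ and an integer $p\ge1$, the following assertions are equivalent:*

(i) *$\psi$ has a concave form with $p$ parameters.*

(ii) *$\psi$ is lower-$C^1$, and some continuous map $e:\operatorname{gph}\partial_T\psi\to\mathbb R^p$ is an isometry on each $\partial_T\psi(x)$.*

(iii) *$\psi$ is lower-$C^1$, and some continuous map $e:\operatorname{gph}\partial_T\psi\to\mathbb R^p$ is affine and injective on each $\partial_T\psi(x)$.*

(iv) *$\psi$ has a concave form $G$ on the unit ball of $\mathbb R^p$ that is jointly $C^1$ on a neighbourhood of $\Omega\times\mathbb B$. Moreover, for each $x$, the map $\nabla_xG(x,\cdot)$ is an affine bijection from the set of maximizers onto $\partial_T\psi(x)$.*

*Proof* The implication (i)⇒(ii) follows from Proposition 2 and Theorem 2. An isometry from a convex subset of a Euclidean space into a Euclidean space is affine, so (ii)⇒(iii).

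Assume (iii). After multiplying $e$ by a positive continuous function of $x$, we may suppose that $\|e\|<1$. Define
$$W(x):=e(x,\partial_T\psi(x)),\qquad a(x,e(x,\xi)):=\xi.$$
The sets $W(x)$ are convex and $a(x,\cdot)$ is an affine bijection onto $\partial_T\psi(x)$.

Suppose that $x_k\to x\in\Omega$ and $e(x_k,\xi_k)\to w$. The sequence $\xi_k$ is bounded, and each of its cluster points $\xi$ lies in $\partial_T\psi(x)$ and satisfies $e(x,\xi)=w$. By injectivity, there is only one such point. Thus $W$ is a cusco and $a$ is continuous.

Theorem 1, with $D$ the open ball of radius $2$, now gives (iv). The implication (iv)⇒(i) is immediate. □

## 5 Number of uncertain parameters

For a lower-$C^1$ function $\psi$ on $\Omega$, let $\rho(\psi)$ denote the least $p\ge1$ for which $\psi$ has a concave form with $p$ parameters.

**Corollary 1** *Every lower-$C^1$ function $\psi$ on $\Omega\subseteq\mathbb R^n$ satisfies*
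$$\max_{x\in\Omega}\dim\partial_T\psi(x)\le\rho(\psi)\le n.$$
*In particular, the max function of any data satisfying $(A_1)$–$(A_3)$ and $(A_4^*)$ has a jointly $C^1$ concave form on the unit ball of $\mathbb R^n$.*

*Proof* The lower bound follows from Theorem 3(ii). For the upper bound, take $e(x,\xi)=\xi$. The last assertion follows from Proposition 1. □

The next example shows that $\rho(\psi)$ is not determined by the dimensions of the subdifferentials. We use Stiefel–Whitney classes [13]. If a vector bundle $E$ of rank $r$ embeds in a trivial bundle of rank $m$, then its complement has total class $\bar w(E)=w(E)^{-1}$. Consequently,
$$\bar w_j(E)=0\quad\text{for }j>m-r.\tag{14}$$

**Example 2** Let $\Sigma\subseteq\mathbb R^n$ be a compact smooth submanifold without boundary, of dimension $k<n$. Let $\pi$ be the nearest-point projection on a tubular neighbourhood of $\Sigma$. Let $\chi\ge0$ be a smooth function, compactly supported in that neighbourhood and equal to $1$ near $\Sigma$. On $\Omega=\mathbb R^n$, consider the smooth data
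$$g(x,v):=\chi(x)\langle v,x-\pi(x)\rangle,\qquad V:=\{v\in\mathbb R^n\mid\|v\|=1\}.$$
Then $\psi=\chi\operatorname{dist}(\cdot,\Sigma)$ is smooth off $\Sigma$. For $x\in\Sigma$, the set $\partial_T\psi(x)$ is the unit ball of the normal space $\nu_x$.

We claim that $\rho(\psi)$ is the least $p$ for which the normal bundle $\nu$ embeds in $\Sigma\times\mathbb R^p$. Given $e$ as in Theorem 3(iii), the linear extensions of $\xi\mapsto e(x,\xi)-e(x,0)$ give such an embedding. Conversely, an embedding, composed with the orthogonal projections onto the normal spaces, is a continuous matrix function on $\Sigma$. Extend it to a continuous matrix function $T$ on $\mathbb R^n$ and put $e(x,\xi)=T(x)\xi$. This proves the claim.

If $\nu$ is trivial, then $\rho(\psi)=n-k$. If the Euler characteristic of $\Sigma$ is odd, then $\bar w_k(\nu)=w_k(T\Sigma)\ne0$, and (14) gives $\rho(\psi)=n$.

In particular, a standard two-sphere in $\mathbb R^4$ needs two parameters, whereas a projective plane embedded in $\mathbb R^4$ needs four. In both cases, every subdifferential is a point or a two-dimensional disc.

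We now give bounds that do not depend on $n$. For $q\ge1$ and $s\ge2$, let $R(q,s)$ be the supremum of $\rho(\psi)$ over all $n$, all open sets $\Omega\subseteq\mathbb R^n$, and all data such that:

- $V\subseteq\mathbb R^q$ is compact;
- $g$ and $\nabla_xg$ are continuous on $\Omega\times V$;
- $V(x)$ has at most $s$ points for every $x\in\Omega$.

Let $\alpha(s)$ be the number of ones in the binary expansion of $s$. Let $E_{q,s}$ be the vector bundle over the space of $s$-element subsets $P$ of $\mathbb R^q$ whose fibre at $P$ is $\mathbb R^P$. We shall use the following result, due to Cohen and Handel [5] for $q=2$ and to Chisholm [4] in general:
$$\bar w_{(q-1)(s-\alpha(s))}(E_{q,s})\ne0\quad\text{if $q$ is a power of }2.\tag{15}$$
Those papers concern maps that send every $s$ points to independent vectors. Theorems 1 and 3 allow the methods of that theory to be applied to robust constraints.

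**Theorem 4** *For $q\ge1$ and $s\ge2$, the following assertions hold:*

(i) $s-1+\lfloor s/2\rfloor(q-1)\le R(q,s)\le s(q+1)-1$.

(ii) *If $q$ is a power of $2$, then* $R(q,s)\ge s-1+(q-1)(s-\alpha(s))$.

(iii) $R(1,s)=s-1$, $R(q,2)=q$ *and* $R(q,3)=q+1$. *If $s$ is a power of $2$, then* $R(2,s)=2s-2$.

*The lower bounds hold already for polynomial $g$, with $V$ a ball and $\Omega$ a suitable open set.*

*Proof* *Upper bounds.* Suppose that $m:\mathbb R^q\to\mathbb R^p$ is continuous and sends any $s$ distinct points to affinely independent points. Then $W(x):=\operatorname{co}m(V(x))$ is a simplex. For convex combinations of its vertices, define
$$a\Big(x,\sum_i\lambda_im(v_i)\Big):=\sum_i\lambda_i\nabla_xg(x,v_i),\qquad v_i\in V(x).$$
This map is well defined and affine on $W(x)$. Its image is $\partial_T\psi(x)$ by (2).

Every such combination can be written with exactly $s$ terms, allowing repetitions. Since $V(\cdot)$ has a closed graph, taking convergent subsequences of the $v_i$ and $\lambda_i$ shows that $W$ has a closed graph and that $a$ is continuous. Thus $(W,a)$ is a model with uniformly bounded values, and Theorem 1 gives $\rho(\psi)\le p$.

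The upper bounds in (iii) follow by taking, respectively,
$$m(v)=(v,\dots,v^{s-1}),\qquad m(v)=v,\qquad m(v)=(v,\|v\|^2),$$
and $m(v)=(v,\dots,v^{s-1})\in\mathbb C^{s-1}$ for $v\in\mathbb C=\mathbb R^2$.

For (i), put $p=s(q+1)-1$. Let $m_0:\mathbb R^q\to\mathbb R^L$ list all monomials of degree at most $s-1$. It sends any $s$ distinct points to linearly independent vectors. Consider the tuples $(v_1,\dots,v_s,c)$ with distinct $v_i$, $\sum_ic_i=0$ and $\|c\|=1$. They form a manifold of dimension $p-1$.

For each such tuple, the equation
$$T\sum_ic_im_0(v_i)=0$$
imposes $p$ independent linear conditions on a $p\times L$ matrix $T$. The pairs consisting of a tuple and a solution $T$ therefore form a manifold of dimension $pL-1$. Its projection to the space of matrices has measure zero. For any $T$ outside this projection, $m=Tm_0$ has the required property.

*Lower bounds.* Identify $\mathbb R^n$ with the space of polynomials of degree at most $2s$ on $\mathbb R^q$. Let $V=\mathbb B$ and $g(x,v):=x(v)$. Then $\nabla_xg(x,v)$ is the evaluation functional $\operatorname{ev}_v$.

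For an $s$-element subset $P$ of $\operatorname{int}\mathbb B$, put
$$x_P(v):=-\prod_{u\in P}\|v-u\|^2.$$
Its maximizers are exactly the points of $P$, and its Hessian is negative definite at each of them. Hence all polynomials in some open neighbourhood of $x_P$ have at most $s$ maximizers on $V$. Let $\Omega$ be the union of these neighbourhoods.

By (2), $\partial_T\psi(x_P)$ is the simplex with vertices $\operatorname{ev}_u$, $u\in P$. Let $p=\rho(\psi)$, and take $e$ from Theorem 3(iii). The linear maps
$$\mathbb R^P\ni c\longmapsto\sum_{u\in P}c_u\big(1,e(x_P,\operatorname{ev}_u)\big)\in\mathbb R^{p+1}$$
are injective and depend continuously on $P$. Since $\operatorname{int}\mathbb B$ is homeomorphic to $\mathbb R^q$, they embed $E_{q,s}$ in a trivial bundle of rank $p+1$. By (14),
$$\bar w_j(E_{q,s})\ne0\quad\Longrightarrow\quad p\ge s-1+j.\tag{16}$$
Together with (15), this proves (ii).

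For (i), let $k=\lfloor s/2\rfloor$. Choose $k$ disjoint spheres in $\mathbb R^q$ and take an antipodal pair on each. If $s$ is odd, add one fixed point outside the spheres. This gives a family of $s$-element sets parametrized by $(\mathbb{RP}^{q-1})^k$.

Over this family, $E_{q,s}$ is the sum of a trivial bundle and the $k$ tautological line bundles. Let $t_1,\dots,t_k$ be their first Stiefel–Whitney classes. The inverse total class is $\prod_i(1+t_i)^{-1}$, and its component of degree $k(q-1)$ is
$$t_1^{q-1}\cdots t_k^{q-1}\ne0.$$
Now (16) proves the lower bound in (i). The lower bounds in (iii) are special cases of (i) and (ii). □

## 6 Application to robust optimality conditions

Consider the robust multiobjective problem
$$\min\ (\phi_1(x),\dots,\phi_r(x))\quad\text{s.t.}\quad x\in S:=\{x\in\Omega\mid\psi_j(x)\le0,\ j=1,\dots,m\}.\tag{RP}$$
We assume that each $\phi_i$ and each $\psi_j$ is the max function of data satisfying $(A_1)$–$(A_3)$ and $(A_4^*)$. No convexity of the uncertainty sets and no concavity is assumed.

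For $\bar x\in S$, let $J:=\{j\mid\psi_j(\bar x)=0\}$, let $T(\bar x;S)$ be the contingent cone, and put
$$L(\bar x):=\{d\in\mathbb R^n\mid\psi_j'(\bar x;d)\le0,\ \forall j\in J\}.$$
Following [12], we use these notions:

- (ACQ) holds at $\bar x$ if $L(\bar x)\subseteq T(\bar x;S)$.
- (MFCQ) holds at $\bar x$ if $0\notin\operatorname{co}\bigcup_{j\in J}\partial_T\psi_j(\bar x)$.
- The point $\bar x$ is *B-stationary* if $\max_i\phi_i'(\bar x;d)\ge0$ for all $d\in T(\bar x;S)$.

By Corollary 1 and Theorem 3, we can fix concave forms $F_i$ of $\phi_i$ and $G_j$ of $\psi_j$ as in Theorem 3(iv). They can be chosen with $\rho(\phi_i)$ and $\rho(\psi_j)$ parameters, each at most $n$. Denote their sets of maximizers by $U_i(x)$ and $W_j(x)$. Passing to these forms changes neither (RP) nor the notions above.

**Corollary 2** *Suppose that (ACQ) holds at $\bar x\in S$. Then $\bar x$ is B-stationary if and only if there are $u_i\in U_i(\bar x)$ and $\eta_i\ge0$, with $\sum_i\eta_i=1$, such that*
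$$0\in\sum_{i=1}^r\eta_i\nabla_xF_i(\bar x,u_i)+\operatorname{cl}\Big\{\sum_{j\in J}\lambda_j\nabla_xG_j(\bar x,w_j)\ \Big|\ \lambda_j\ge0,\ w_j\in W_j(\bar x)\Big\}.\tag{17}$$
*If (MFCQ) also holds, the closure can be omitted.*

*Proof* Put
$$K:=\operatorname{co}\bigcup_i\partial_T\phi_i(\bar x),\qquad N:=\sum_{j\in J}\mathbb R_+\partial_T\psi_j(\bar x).$$
The set $K$ is compact and convex, and $N$ is a convex cone whose polar is $L(\bar x)$. The functions $\psi_j$ are locally Lipschitz and directionally differentiable, so $T(\bar x;S)\subseteq L(\bar x)$. Under (ACQ), these two cones coincide.

Thus B-stationarity means that the support function of $K$ is nonnegative on the polar of $N$. By separation, this is equivalent to $0\in K+\operatorname{cl}N$. Theorem 3(iv) turns this inclusion into (17).

Under (MFCQ), the cone $N$ is either $\{0\}$ or is generated by a compact convex set that does not contain the origin. In both cases it is closed. □

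## 7 Conclusion

The max functions of concave families with continuous gradients and $p$ parameters have been characterized. They are the lower-$C^1$ functions whose subdifferentials can be moved into $\mathbb R^p$ isometrically, by a map that is continuous on the graph.

For lower-$C^1$ robust constraints, convexity of the uncertainty set and concavity in the uncertain parameter are therefore properties of the parametrization, and can always be achieved with at most $n$ parameters. The least number of parameters depends on the global topology of the subdifferential, even for $C^\infty$ data.

Two questions are left open: the value of $R(q,s)$ for all $q$ and $s$, and the least number of parameters when the concave form is required to be smoother than $C^1$.
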